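\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[Total variation bound for an image restoration model]
{A short proof of the total variation bound for an image restoration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Jovanovski's bound on the total
variation mixing time of the Gibbs sampler for the image restoration model of
A.~Gibbs (2004). The proof consists of one lemma on truncated normal
distributions and one induction. It does not assume Gibbs' Wasserstein bound,
which it recovers along the way, and it gives a smaller bound that does not
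depend on the observed image.
\end{abstract}

\maketitle

\section{Introduction}

In the restoration model of A.~L.~Gibbs \cite{Gibbs}, an image is a vector
$x\in[0,1]^{N}$ of grey levels, indexed by the vertices of a graph. We write
$j\sim i$ when pixels $i$ and $j$ are adjacent, $n_{i}$ for the degree of $i$,
and $n_{\max}\geq1$ for the largest degree. The prior penalizes differences
between adjacent pixels with a strength $\gamma$, and the data
$y\in\mathbb{R}^{N}$ are the grey levels plus independent
$\mathrm{Normal}(0,\sigma^{2})$ errors. The posterior distribution $\pi$ then
has density proportional to
\[
\exp\Bigl\{-\frac{1}{2\sigma^{2}}\sum_{i=1}^{N}(x_{i}-y_{i})^{2}
-\frac{\gamma^{2}}{2}\sum_{\langle i,j\rangle}(x_{i}-x_{j})^{2}\Bigr\},
\qquad x\in[0,1]^{N},
\]
where $\langle i,j\rangle$ runs over the edges.

One step of the Gibbs sampler picks a uniformly random pixel $i$ and redraws
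$x_{i}$ from its conditional law under $\pi$ given the other pixels. Completing
the square shows that this law is $\mathrm{Normal}(m_{i}(x),1/a_{i})$
conditioned to lie in $[0,1]$, where
\begin{equation}
a_{i}:=\sigma^{-2}+n_{i}\gamma^{2},\qquad
m_{i}(x):=\frac{1}{a_{i}}\Bigl(\sigma^{-2}y_{i}+\gamma^{2}\sum_{j\sim i}x_{j}\Bigr).
\label{eq:cond}
\end{equation}
The bounds below involve the constants
\begin{equation}
a:=\max_{i}a_{i},\qquad
\alpha:=\max_{i}\frac{n_{i}\gamma^{2}}{a_{i}}
=1-\frac{1}{1+n_{\max}\gamma^{2}\sigma^{2}},\qquad
\rho:=1-\frac{1}{N}+\frac{\alpha}{N}\in(0,1).
\label{eq:const}
\end{equation}

Throughout, $X^{t}$ is the sampler started from an arbitrary distribution on
$[0,1]^{N}$, and $Z^{t}$ is the sampler started from $\pi$. We compare their
laws in the Wasserstein and total variation metrics,
\[
d_{W}(X^{t},Z^{t}):=\inf\E\sum_{i}n_{i}\bigl|X_{i}^{t}-Z_{i}^{t}\bigr|,\qquad
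d_{TV}(X^{t},Z^{t}):=\sup_{A}\bigl|\Prob[X^{t}\in A]-\Prob[Z^{t}\in A]\bigr|,
\]
the infimum being over couplings and the supremum over Borel sets. For the
first of these, Gibbs obtained the following.

\begin{thm}[Gibbs \cite{Gibbs}]\label{thm:W}
For every $\epsilon>0$, we have $d_{W}(X^{t},Z^{t})\leq\epsilon$ for all
\[
t>\vartheta(\epsilon):=\frac{\log\bigl(\epsilon/(n_{\max}N)\bigr)}{\log\rho}.
\]
\end{thm}

On a continuous state space, a Wasserstein bound does not by itself control
total variation. Huber \cite{Huber} extended Gibbs' analysis to total variation,
and to perfect sampling, by combining small Metropolis moves with catalytic
coupling. Jovanovski \cite{Jov} combined Theorem~\ref{thm:W} with one-shot
coupling (see \cite{RR,MS}) to reach the explicit bound below. In his notation
$a$ is $\tilde{\sigma}^{-2}$.

\begin{thm}[{Jovanovski \cite[Theorem 2]{Jov}}]\label{thm:J}
Let $0<\epsilon<1$, and put
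\[
\zeta:=\max_{i}\frac{|\sigma^{-2}y_{i}+\gamma^{2}n_{\max}|}{a_{i}},\qquad
M:=\Bigl\lceil N\log N+N\log\frac{2}{\epsilon}\Bigr\rceil,\qquad
\omega:=\frac{1-(1-\epsilon/2)^{1/M}}{1+e^{a(\zeta+1)^{2}/2}}.
\]
Then $d_{TV}(X^{t},Z^{t})\leq\epsilon$ for all $t>\vartheta(\omega^{2})+M$.
\end{thm}

Our aim is a simpler proof of Theorem~\ref{thm:J}. We deduce it from a stronger
statement, which we prove from first principles.

\begin{thm}\label{thm:main}
For every observed image $y$ and every integer $t\geq0$,
\[
d_{TV}(X^{t},Z^{t})\leq(1+a)N\rho^{t}.
\]
\end{thm}

In particular, $d_{TV}(X^{t},Z^{t})\leq\epsilon$ as soon as
\[
t\geq(1+n_{\max}\gamma^{2}\sigma^{2})\,N\log\frac{(1+a)N}{\epsilon}.
\]
The time in Theorem~\ref{thm:J} grows quadratically with $\max_{i}|y_{i}|$,
whereas this one does not involve $y$.

Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and derives the other two
theorems. A closing remark compares the argument with earlier ones and gives
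the sources of its ingredients.

\section{One coupling for $d_{W}$ and $d_{TV}$}\label{sec:proof}

Recall the maximal coupling $(U,V)$ of two probability densities $f$ and $g$.
With probability $p:=\int\min(f,g)$, draw a common value $U=V$ from the density
$\min(f,g)/p$. Otherwise draw $U$ and $V$ independently, from the densities
$(f-g)_{+}/(1-p)$ and $(g-f)_{+}/(1-p)$ respectively. Then $U$ has density $f$
and $V$ has density $g$.

We take $X^{0}$ and $Z^{0}$ independent. At every step the two chains pick the
same uniformly random pixel, and its two new values are drawn from the maximal
coupling of the two conditional densities. The following lemma controls both
how often these values differ and by how much.

\begin{lem}\label{lem:site}
Let $b>0$ and $m,m'\in\mathbb{R}$. Let $f$ and $g$ be the densities of
$\mathrm{Normal}(m,1/b)$ and $\mathrm{Normal}(m',1/b)$ conditioned to lie in
$[0,1]$. Their maximal coupling satisfies
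\[
\Prob[U\neq V]\leq b\,|m-m'|\qquad\text{and}\qquad\E|U-V|\leq|m-m'|.
\]
\end{lem}

\begin{proof}
By symmetry we may assume that $\delta:=m'-m\geq0$. For $u\in[0,1]$,
\begin{equation}
\frac{g(u)}{f(u)}=\frac{e^{b\delta u}}{\int_{0}^{1}e^{b\delta v}f(v)\,dv}
\geq e^{-b\delta}.
\label{eq:ratio}
\end{equation}
Hence $p\geq e^{-b\delta}\geq1-b\delta$, which gives the first inequality.

The ratio in \eqref{eq:ratio} is nondecreasing in $u$, so the set $\{f>g\}$
lies to the left of the set $\{g>f\}$. Thus $U\leq V$ almost surely. With
$G\sim\mathrm{Normal}(0,1/b)$, it follows that
\[
\E|U-V|=\E V-\E U
=\delta+\E\bigl[G\bigm|G\in[-m',1-m']\bigr]-\E\bigl[G\bigm|G\in[-m,1-m]\bigr].
\]
To pass from $[-m,1-m]$ to $[-m',1-m']$, lower the left endpoint and then the
right one. The first move adds mass below all the existing mass, and the second
removes mass above all the remaining mass. Neither can raise the conditional
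mean of $G$, so $\E|U-V|\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t$ that, for every pixel $i$,
\begin{equation}
\E\bigl|X_{i}^{t}-Z_{i}^{t}\bigr|\leq\rho^{t}\qquad\text{and}\qquad
\Prob\bigl[X_{i}^{t}\neq Z_{i}^{t}\bigr]\leq(1+a)\rho^{t}.
\label{eq:ind}
\end{equation}
At $t=0$ both left-hand sides are at most $1$. Suppose that \eqref{eq:ind}
holds at time $t$. By \eqref{eq:cond} and \eqref{eq:const},
\[
\E\bigl|m_{i}(X^{t})-m_{i}(Z^{t})\bigr|
\leq\frac{\gamma^{2}}{a_{i}}\sum_{j\sim i}\E\bigl|X_{j}^{t}-Z_{j}^{t}\bigr|
\leq\alpha\rho^{t}.
\]
The next step redraws pixel $i$ with probability $1/N$, independently of
$(X^{t},Z^{t})$, and otherwise leaves it unchanged. Applying
Lemma~\ref{lem:site} conditionally on $(X^{t},Z^{t})$, with $b=a_{i}\leq1+a$,
we get
\begin{align*}
\E\bigl|X_{i}^{t+1}-Z_{i}^{t+1}\bigr|
&\leq\Bigl(1-\frac{1}{N}\Bigr)\rho^{t}+\frac{1}{N}\,\alpha\rho^{t}
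=\rho^{t+1},\\
\Prob\bigl[X_{i}^{t+1}\neq Z_{i}^{t+1}\bigr]
&\leq\Bigl(1-\frac{1}{N}\Bigr)(1+a)\rho^{t}+\frac{1}{N}\,(1+a)\alpha\rho^{t}
=(1+a)\rho^{t+1}.
\end{align*}
This proves \eqref{eq:ind}. The coupling inequality and a union bound now give
\[
d_{TV}(X^{t},Z^{t})\leq\Prob\bigl[X^{t}\neq Z^{t}\bigr]\leq(1+a)N\rho^{t}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:W} and \ref{thm:J}]
The condition $t>\vartheta(\epsilon)$ says that $n_{\max}N\rho^{t}<\epsilon$.
So Theorem~\ref{thm:W} follows by summing the first bound in \eqref{eq:ind}
with the weights $n_{i}$.

In Theorem~\ref{thm:J}, the numerator of $\omega$ is at most $\epsilon/2$
because $M\geq1$, and the denominator is at least $e^{a/2}$ because
$\zeta\geq0$. Hence, already for $t>\vartheta(\omega^{2})$,
Theorem~\ref{thm:main} gives
\[
d_{TV}(X^{t},Z^{t})\leq(1+a)\,\omega^{2}
\leq(1+a)e^{-a}\,\frac{\epsilon^{2}}{4}\leq\epsilon.
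\qedhere
\]
\end{proof}

\begin{rem*}
The proof in \cite{Jov} has two stages. The first brings the chains close
together, using Theorem~\ref{thm:W}, the existence of an optimal Wasserstein
coupling and Markov's inequality. The second switches to a maximal coupling and
requires $M$ successful updates in a row, with a coupon collector estimate to
ensure that these reach every pixel. In the proof above, the maximal coupling
itself contracts at Gibbs' rate, whether or not its attempts succeed. It can
therefore be used from time $0$, and none of those steps is needed. The
dependence on $y$ enters \cite{Jov} through a lower bound on the normal
probability of $[0,1]$, which \eqref{eq:ratio} avoids by comparing the
truncated densities directly.

The ingredients are not new. The first half of \eqref{eq:ind} is a pixelwise
form of Gibbs' contraction estimate, and recursions of this kind go back to
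Dobrushin \cite{Dob}; see \cite{WW} for their use with Gibbs samplers. The fact
that truncation does not push two normal laws further apart underlies
\cite{Gibbs}, and a version for the quantile coupling is
\cite[Lemma 3.3]{GO}. The observation that a monotone likelihood ratio makes
the maximal coupling order-preserving appears in Caputo, Labb\'e and Lacoin
\cite[Section 2.5]{CLL}, who call it the sticky coupling. Ganguly and Gheissari
\cite{GG} use that coupling in the second stage of their argument for the
lattice free field. Closest in spirit is the work of Papp and Power
\cite[Section 4.4]{PP} on untruncated Gaussian targets with diagonally dominant
precision matrix. They bound coalescence times by showing that coordinatewise
maximal couplings contract in a suitably chosen metric. The contribution of
this note is to pair the two estimates of Lemma~\ref{lem:site} in the induction
\eqref{eq:ind}, which handles the truncation, needs no auxiliary metric and
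keeps the rate $\rho$ exactly.
\end{rem*}

\end{document}
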